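# Local Performance Recovery by a Saturated Extended High-Gain Observer for a Multi-rotor UAV with Unmodeled First-Order Rotor Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** *An extended high-gain observer (EHGO) that ignores rotor dynamics can destabilize a multi-rotor and drive its commands into saturation. We ask what this oscillation does to the vehicle as the observer parameter $\epsilon$ tends to zero, with the rotors fixed and with continuous, noise-free measurements. For every Hurwitz choice of observer gains, the clipped controller approaches a relay on the acceleration error. With unknown nonlinear first-order rotors, it locally recovers an exponentially stable target trajectory to within $O(\epsilon)$, provided the rotors have a margin of authority. This holds even when the linearized loop is unstable. In a single-axis model, an exact rotor model in the observer instead leaves an error that does not vanish with $\epsilon$. For that model we also find the size of the acceleration oscillation near hover. Its exact order is $\epsilon^{1/2}$ for one lag with destabilizing gains, and $\epsilon^{2/5}$ for two lags under a damping condition. With three or more lags, recovery fails.*

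## 1 Introduction

Extended high-gain observers and related disturbance observers recover the behavior of a nominal system when the relative degree of the plant is known [2, 3]. A neglected actuator raises the relative degree. Boss and Srivastava [1] encountered this on a multi-rotor: without a rotor model, their disturbance estimate oscillated between its saturation bounds. They removed the oscillation by driving the observer with simulated rotor speeds. A recent quadrotor design uses the same remedy [4].

Earlier analyses of neglected actuators look for conditions that keep the loop stable. Khalil [5] treats high-gain observers with sufficiently fast actuators. Patelski and Pazderski [6] give stability conditions for an extended state observer with a neglected first-order lag. For linear disturbance observers, Jo, Joo, and Shim [7] show that a mismatch in relative degree easily causes instability at high bandwidth, and they identify cases in which it does not.

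We ask a different question: *how well does the vehicle track if the loop is left to oscillate?* To our knowledge, this has not been studied. We obtain three results.

First, we show that the clipped EHGO controller approaches a relay as $\epsilon\to0$. The relay switches on the acceleration error, which is not measured. This holds for all Hurwitz gains and any actuator with bounded output and rate, while the vehicle remains in a fixed tube around the target.

Second, we prove $O(\epsilon)$ recovery for a nonlinear multi-rotor with first-order rotors. The rotor time constants may be unknown and unequal, and they need not be small. We assume an exponentially stable target, a margin of rotor authority, and an initial error smaller than a constant independent of $\epsilon$. The observer gains need only be Hurwitz, so the result covers loops that fail every stability condition.

Third, for a single axis with a chain of linear lags, we determine how far this behavior extends. We prove matching upper and lower bounds on the oscillation for one lag with destabilizing gains, and for two lags under a damping condition. We prove failure for three or more lags.

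Several ingredients are known. The relay limit of a projected high-gain integrator underlies binary adaptive control [8, 9]. The role of relative degree in the stability of ideal relay systems goes back to Anosov [10]. Our storage function adapts Barbashin's function for third-order equations [11], and inequality (9) has the form of a regret bound for online gradient descent [12].

Sections 2 and 3 describe the system and the controller. Section 4 states the results, and Section 5 discusses their limits. The appendices contain the proofs.

## 2 System Dynamics

### 2.1 Rigid-Body Dynamics

Let $\xi_1\in\mathbb R^d$ be the measured, directly actuated coordinates, and let $y\in\mathbb R^n$, $n\ge d$, be the squared rotor speeds. With $q=(\rho,\xi_1,\xi_2)$, consider
$$\dot\rho=F(t,q),\qquad \dot\xi_1=\xi_2,\qquad \dot\xi_2=f(t,q)+G(\xi_1)KMy. \tag{1}$$
The invertible matrix $G$ and the matrix $M$ are known, with $MM^\top=I_d$. The function $f$ and the constant matrix $K=K^\top>0$ are unknown.

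The vehicle in [1] has this form, with $\xi_1$ consisting of the altitude $p_z$ and the Euler angles. Let $R_3$ be the thrust axis and $p_h$ the horizontal position. The derivative of
$$\dot p_h-\dot p_z\,(R_{3,1},R_{3,2})/R_{3,3}$$
does not contain the thrust. We collect this variable, $p_h$, and the states of any outer-loop controller in $\rho$.

If $M_0$ is the allocation matrix, then $M=(M_0M_0^\top)^{-1/2}M_0$, and exact parameters give $K=I$. Suppose the rows of $M_0$ are orthogonal, as in [1], and the true and nominal inertias are diagonal. Then arbitrary errors in mass, inertia, and thrust coefficient give a positive diagonal $K$.

### 2.2 Actuator Dynamics

The commands $u_i$ lie in $U=[\underline u,\bar u]$, and
$$\dot y_i=h_i(y_i,u_i),\qquad y_i(0)\in U. \tag{2}$$
Each $h_i$ is unknown, is Lipschitz on $U^2$, and keeps $y_i$ in $U$. The rotor of [1] is $\tau_i\dot\omega_i=\sqrt{u_i}-\omega_i$, with $y_i=\omega_i^2$. For $\underline u>0$, it corresponds to
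$$h_i(y_i,u_i)=2\sqrt{y_i}\,(\sqrt{u_i}-\sqrt{y_i})/\tau_i. \tag{3}$$

### 2.3 Target System Dynamics

The target system prescribes an acceleration $\kappa$ and contains no actuator:
$$\dot\rho=F(t,q),\qquad \dot\xi_1=\xi_2,\qquad \dot\xi_2=\kappa(t,q). \tag{4}$$
Let $f_0$ be a nominal model of $f$, possibly zero. The functions $\kappa$ and $f_0$ depend on $\rho$ only through signals available to the controller. The outer loop, and hence (4), does not depend on $\epsilon$.

**Assumption 1 (Target Trajectory).** System (4) has a bounded solution $q^*$ along which its linearization is uniformly exponentially stable. On a tube $|q-q^*(t)|\le r$, the functions $F,f,f_0,\kappa,G,G^{-1}$ are $C^2$ and bounded, together with their first two derivatives. The functions $\kappa$ and $f_0$ extend to all $\xi_2$ as Lipschitz functions, with $f_0$ bounded.

Define the required wrench and the acceleration error in rotor coordinates by
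$$w(t,q)=K^{-1}G^{-1}(\kappa-f),\qquad e=M^\top K(My-w).$$
Then $\dot\xi_2=\kappa+GMe$. Write $w^*(t)=w(t,q^*(t))$.

**Assumption 2 (Rotor Authority).** There are $\nu,L>0$ and a Lipschitz function $v:[0,\infty)\times U^n\to\mathbb R^n$ such that
$$h_i(y_i,\underline u)+\nu\le v_i(t,y)\le h_i(y_i,\bar u)-\nu,\qquad |Mv-\dot w^*|\le L|My-w^*|.$$

**Remark 1.** For rotors (3) and $n=d$, as in a quadrotor, Assumption 2 holds whenever some command $u^*(t)$ in a compact subset of the interior of $U^n$ produces the target. Take $v_i=h_i(y_i,u_i^*(t))$. Apart from the margin, any controller needs this condition to follow $q^*$.

For general $n$, write (3) as $h_i=\lambda_i(y_i,u_i)(u_i-y_i)$, where $\lambda_i\ge\lambda_0>0$. It suffices that $w^*+\dot w^*/\lambda_0=Mu^\circ$ for a Lipschitz $u^\circ(t)$ in such a compact subset. Take $v=\lambda_0(u^\circ-y)$.

## 3 Control and Observer Design

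### 3.1 Extended High-Gain Observer Design

Complete $M$ to an orthogonal matrix with rows $M_\perp$, and set
$$\bar G=\begin{bmatrix}GM\\ M_\perp\end{bmatrix},\qquad \bar G^{-1}=\begin{bmatrix}M^\top G^{-1}&M_\perp^\top\end{bmatrix}.$$
Pad $\xi_1,\xi_2,\kappa,f_0$ with $n-d$ zeros, so that $e=\bar G^{-1}(\dot\xi_2-\kappa)$. A quadrotor needs no padding. With $\hat q$ obtained from $q$ by replacing $\xi_2$ with its estimate, the controller is
$$\begin{aligned}
\dot{\hat\xi}_1&=\hat\xi_2+\alpha_1\epsilon^{-1}(\xi_1-\hat\xi_1),\\
\dot{\hat\xi}_2&=f_0(t,\hat q)+\hat\sigma+\bar Gu+\alpha_2\epsilon^{-2}(\xi_1-\hat\xi_1),\\
\dot{\hat\sigma}&=\alpha_3\epsilon^{-3}(\xi_1-\hat\xi_1),\\
u&=\operatorname{sat}\big(\bar G^{-1}[\kappa(t,\hat q)-f_0(t,\hat q)-\hat\sigma]\big).
\end{aligned} \tag{5}$$
Here sat clips each component to $U$. We assume throughout that
$$p(\lambda)=\lambda^3+\alpha_1\lambda^2+\alpha_2\lambda+\alpha_3$$
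is Hurwitz, that is, $\alpha_i>0$ and $\alpha_1\alpha_2>\alpha_3$.

The observer receives the clipped command and contains no rotor model. In [1], the estimates are saturated instead, and the observer receives simulated rotor speeds.

### 3.2 Illustration on a Single Axis

Consider one axis with $m$ linear lags:
$$\ddot x=y+\sigma(t),\qquad \prod_{j=1}^m\Big(1+\tau_j\frac d{dt}\Big)y=u,\qquad U=[-1,1]. \tag{6}$$
Take $G=K=M=1$, $f_0=0$, and $\kappa=-\beta_1x-\beta_2\dot x$, with $\tau_j,\beta_1,\beta_2>0$. Then $e=\ddot x+\beta_2\dot x+\beta_1x$.

Let $m=1$ and $\beta_2>\tau_1\beta_1$. Suppose the observer is driven by a perfect simulation of $y$, following [1]. For a small sinusoid $\sigma=\sigma_0\sin t$, the steady state is unsaturated, with $\hat\sigma=\sigma+O(\epsilon)$ and $\hat\xi_2=\dot x+O(\epsilon^2)$. Hence
$$\tau_1\dddot x+\ddot x+\beta_2\dot x+\beta_1x=\tau_1\dot\sigma+O(\epsilon). \tag{7}$$
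As $\epsilon\to0$, the amplitude of $x$ tends to
$$|\sigma_0|\tau_1\big/\sqrt{(\beta_1-1)^2+(\beta_2-\tau_1)^2}.$$
Because the observer knows about the lag, it does not count the lag as a disturbance, and the controller does not cancel it. An $O(\epsilon)$ tracking bound for this architecture therefore needs the rotor time constant to shrink with $\epsilon$.

If the observer is driven by $u$, as in (5), the linearized loop is unstable for all small $\epsilon$ whenever
$$\tau_1\beta_2+\alpha_1\alpha_3/\alpha_2^2>1. \tag{8}$$
This follows from a root calculation of the kind made in [7], given in Appendix C. The values in [1] are $\tau_1=0.059$, $\beta_2=2$, and $\alpha=(10,6.75,4.5)$. They give approximately $1.106$ on the left of (8).

## 4 Closed-Loop Analysis

Initial observer states are taken in an arbitrary fixed bounded set. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are independent of $\epsilon$ and $t$. They may depend on the plant, the rotors, and the gains.

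### 4.1 Convergence to a Relay

Define the relay command $u_i^{\rm rel}$ to be $\underline u$ when $e_i\ge0$ and $\bar u$ when $e_i<0$.

**Theorem 1 (Relay Limit).** *Consider (1) and (5) under Assumption 1, with any actuator. Suppose that on $[0,T)$ the state $q$ stays in the tube and $y,\dot y$ are bounded independently of $\epsilon$. For small $\epsilon$, there is $t_\epsilon=O(\epsilon\log(1/\epsilon))$ such that, for every $i$ and every bounded interval $I\subset[t_\epsilon,T)$,*
$$\int_I e_i(u_i-u_0)\,dt\le C\epsilon\qquad\text{if }u_0\in U\text{ and }|I|\le1, \tag{9}$$
$$\int_I|e_i|\,|u_i-u_i^{\rm rel}|\,dt\le C\big(\epsilon+\sqrt\epsilon\,|I|\big). \tag{10}$$

*Proof.* See Appendix A.

### 4.2 Performance Recovery Under Output Feedback

**Theorem 2 (Performance Recovery).** *Consider (1), (2), and (5) under Assumptions 1 and 2. There are $\delta,\gamma,C,\epsilon^*>0$ with the following property. If $\epsilon<\epsilon^*$ and $|q(0)-q^*(0)|+|e(0)|\le\delta$, then the solution is bounded and*
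$$|q(t)-q^*(t)|\le C\exp(-\gamma t)\big(|q(0)-q^*(0)|+|e(0)|^2\big)+C\epsilon\qquad(t\ge0). \tag{11}$$
*Moreover, $|e(t)|\le C\sqrt\epsilon$ for $t\ge C(t_\epsilon+|e(0)|)$.*

*Proof.* See Appendix B.

**Remark 2.** The theorem applies to the sinusoidal example in Section 3.2, with $q^*=0$ and $v=-(\sigma+\tau_1\dot\sigma+y)/\tau_1$. Under (8) and for small $\epsilon$, the unstable loop without a rotor model therefore tracks more accurately than the stable loop (7) with a perfect one.

### 4.3 Size of the Oscillation

For (6), use the plant state $Z=(x,\dot x,e,\dots,e^{(m-1)})$.

**Theorem 3 (Oscillation Amplitudes).** *For (5) and (6), there are $\delta,c,C>0$ such that the following statements hold.*

*(i) Let $m=1$, $\sigma=0$, and assume (8). For each small $\epsilon$ and almost every initial state of plant and observer with $|Z(0)|\le\delta$, the command saturates at arbitrarily large times, and*
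$$c\,\epsilon^{1/2}\le\limsup_{t\to\infty}|e(t)|\le C\epsilon^{1/2}.$$

*(ii) Let $m=2$, $\beta_2<1/\tau_1+1/\tau_2$, and $\|\sigma\|_{C^3}\le\delta$. Fix an initial state with $|Z(0)|\le\delta$ and $(e(0),\dot e(0))\ne0$. For all sufficiently small $\epsilon$,*
$$c\,\epsilon^{2/5}\le\limsup_{t\to\infty}|e(t)|\le C\epsilon^{2/5},\qquad \limsup_{t\to\infty}|(x,\dot x)|\le C\epsilon^{2/5}.$$

*(iii) Let $m\ge3$ and $\sigma=0$. There are arbitrarily small initial states $Z(0)$ for which $\sup_t|x(t)|\ge c$ for all sufficiently small $\epsilon$.*

*Proof.* See Appendix C.

## 5 Conclusions and Future Directions

Behind an unmodeled lag, a fast clipped EHGO acts as a relay on the acceleration error. With first-order rotors of sufficient authority, this gives local $O(\epsilon)$ recovery of an exponentially stable target, whether or not the linearized loop is stable. On a single axis, recovery survives a second lag under a damping condition and fails with a third.

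These are asymptotic results for fixed rotors and a fixed outer loop, without noise or sampling. The commands may chatter with an amplitude that does not vanish. The results therefore do not argue against a rotor model in the hardware of [1], where the rotor time constant is only about $3\epsilon$. Bounds that are uniform in this ratio, and the effect of measurement noise, remain to be studied.

## Appendix A: Proof of Theorem 1 (Relay Limit)

Using the true state, define
$$z=\bar G^{-1}[\kappa(t,q)-f_0(t,q)-\hat\sigma],\qquad s=\operatorname{sat}z.$$
We work with one component and omit its index. Differential relations hold almost everywhere.

**Lemma 1 (Observer Dissipation).** *Under the hypotheses of Theorem 1, the following hold on $[t_\epsilon,T)$.*

*(a) $u=s+O(\epsilon)$ and $|\dot s|\le C(1+|e|/\epsilon)$.*

*(b) There is an absolutely continuous function $B$ such that*
$$0\le B\le C(e^2+\epsilon^2),\qquad \dot B+c\epsilon\dot s^2\le-e\dot s+C\epsilon.$$

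*(c) Let $|I|\le1$, and let $\psi$ be bounded and Lipschitz on $I\times U$, with constants independent of $\epsilon$. Then*
$$\Big|\int_I(e+z-s)\,\psi(t,s)\,dt\Big|\le C\epsilon.$$

*Proof.* The vectors $\eta_1=(\xi_1-\hat\xi_1)/\epsilon^2$ and $\eta_2=(\xi_2-\hat\xi_2)/\epsilon$ satisfy
$$\begin{aligned}
\epsilon\dot\eta_1&=-\alpha_1\eta_1+\eta_2,\\
\epsilon\dot\eta_2&=-\alpha_2\eta_1-\hat\sigma+[\dot\xi_2-f_0(t,\hat q)-\bar Gu],\\
\epsilon\dot{\hat\sigma}&=\alpha_3\eta_1.
\end{aligned}$$
This is a Hurwitz linear system with bounded input and initial state $O(\epsilon^{-2})$. After a time $O(\epsilon\log(1/\epsilon))$, its state is bounded independently of $\epsilon$. From then on, $z$ is bounded, $\hat q=q+O(\epsilon)$, and $u=s+O(\epsilon)$.

Set
$$\zeta_1=-\alpha_3\bar G^{-1}\eta_1,\qquad \zeta_2=-\alpha_3\bar G^{-1}\eta_2,\qquad \zeta_3=e+z-s.$$
Since $\dot q$ and $\dot e$ are bounded, each component satisfies
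$$\begin{aligned}
\epsilon\dot z&=\zeta_1+O(\epsilon),&
\epsilon\dot\zeta_1&=-\alpha_1\zeta_1+\zeta_2+O(\epsilon),\\
\epsilon\dot\zeta_2&=-\alpha_2\zeta_1-\alpha_3\zeta_3+O(\epsilon),\quad&
\epsilon\dot\zeta_3&=\zeta_1-\epsilon\dot s+O(\epsilon).
\end{aligned} \tag{12}$$
Also, $\dot s=\chi\dot z$ with $\chi\in\{0,1\}$, and $(z-s)\dot s=0$. Thus
$$\epsilon\dot s=\chi\zeta_1+O(\epsilon),\qquad \zeta_3\dot s=e\dot s. \tag{13}$$

The quadratic form
$$B_0=\tfrac12\zeta_2^2+\tfrac12\alpha_2\zeta_1^2+\alpha_3\zeta_1\zeta_3+\tfrac12\alpha_1\alpha_3\zeta_3^2$$
is positive definite because $\alpha_1\alpha_2>\alpha_3$. From (12) and (13),
$$\epsilon\dot B_0=-(\alpha_1\alpha_2-\alpha_3+\alpha_3\chi)\zeta_1^2-\alpha_1\alpha_3\,\epsilon e\dot s+O(\epsilon|\zeta|),$$
$$\epsilon\frac d{dt}\big[\zeta_2(\zeta_3-\zeta_1)\big]=-\zeta_2^2-\alpha_3\zeta_3^2+O(|\zeta_1||\zeta|)+O(\epsilon|\zeta|).$$
For a sufficiently small constant $\mu>0$, let
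$$B=[B_0+\mu\zeta_2(\zeta_3-\zeta_1)]/(\alpha_1\alpha_3).$$
Then $B\asymp|\zeta|^2$, and Young's inequality gives
$$\dot B\le-\frac c\epsilon|\zeta|^2-e\dot s+C\epsilon. \tag{14}$$

By (13) and (14), $\epsilon\dot B\le-cB+C(e^2+\epsilon^2)$. Integrate this inequality, using $e(t')^2\le2e(t)^2+C(t-t')^2$. After a further time $O(\epsilon\log(1/\epsilon))$, we obtain $B(t)\le C(e(t)^2+\epsilon^2)$. Let $t_\epsilon$ include both transients. Statements (a) and (b) now follow from (13) and (14).

For (c), integration by parts gives $\int_Ie\dot s=O(1)$. Hence (14) implies $\int_I|\zeta|^2\le C\epsilon$. Put
$$\Psi(t,z)=\int_0^z\psi(t,\operatorname{sat}z')\,dz'.$$
By (12) and (13),
$$\epsilon\frac d{dt}\big[\zeta_2\psi(t,s)+\alpha_2\Psi(t,z)\big]=-\alpha_3\zeta_3\psi(t,s)+O(|\zeta|^2+\epsilon).$$
The bracket is bounded, so integration proves (c). ∎

Apply (c) with $\psi=s-u_0$. Since $(z-s)(s-u_0)\ge0$ and $u=s+O(\epsilon)$, we obtain (9).

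For (10), divide $I$ into at most $1+|I|/\sqrt\epsilon$ intervals of length at most $\sqrt\epsilon$. On an interval where $e$ has no zero, $u^{\rm rel}$ is constant and the integrand equals $e(u-u^{\rm rel})$, so (9) applies. On any other interval, $|e|\le C\sqrt\epsilon$. Each interval therefore contributes at most $C\epsilon$. ∎

## Appendix B: Proof of Theorem 2 (Performance Recovery)

Let $\tilde q=q-q^*$. Let $[0,T)$ be the maximal interval on which $|\tilde q|+|e|<r_1$, where $r_1\le r$ is a small constant fixed below. Theorem 1 and Lemma 1 apply on this interval. Since $\dot{\tilde q}$ and $\dot e$ are bounded, $T>t_\epsilon$ for small $\delta$ and $\epsilon$.

Write $\dot w$ for the derivative of $w(t,q(t))$, and define
$$\bar v=v+M^\top(\dot w-Mv),\qquad \psi_i(t,u_0)=h_i(y_i(t),u_0)-\bar v_i(t).$$
Then $M\bar v=\dot w$. Assumptions 1 and 2 show that $\bar v$ is Lipschitz in time, uniformly in $\epsilon$, and that $|\bar v-v|\le C(|\tilde q|+|e|)$. For small $r_1$,
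$$\psi_i(t,\underline u)\le-\nu/2,\qquad \psi_i(t,\bar u)\ge\nu/2. \tag{15}$$
The function $V=\frac12(My-w)^\top K(My-w)$ satisfies $V\asymp|e|^2$ and
$$\dot V=\sum_ie_i\psi_i(t,u_i). \tag{16}$$

**Step 1: the acceleration error.** Compare $\psi_i(t,u_i)$ with $\psi_i(t,u_i^{\rm rel})$. By (10), (15), and (16), for $t_\epsilon\le t\le t'<T$,
$$V(t')-V(t)\le-\int_t^{t'}\Big(\frac\nu2|e|-C_1\sqrt\epsilon\Big)+C_1\epsilon. \tag{17}$$
Choose $C_2$ so that $V\ge C_2\epsilon$ implies $\nu|e|/4\ge C_1\sqrt\epsilon$. Let $T_1$ be the first time in $[t_\epsilon,T)$ at which $V\le C_2\epsilon$, with $T_1=T$ if there is none. Applying (17) to each later excursion above $C_2\epsilon$ gives
$$V\le(C_1+C_2)\epsilon\quad\text{on }[T_1,T). \tag{18}$$

For $t_\epsilon\le t\le t'<T_1$, we have $\epsilon<V(t)/C_2$, so
$$V(t')+\frac\nu4J(t)\le C|e(t)|^2,\qquad J(t)=\int_t^{t'}|e|.$$
Thus $\dot J\le-c\sqrt J$, which gives $t'-t_\epsilon\le C|e(t_\epsilon)|$. We also have $|e(t)|\le|e(0)|+Ct_\epsilon$ on $[0,t_\epsilon]$, and $t_\epsilon^2\le\epsilon$. It follows that
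$$T_1\le C(t_\epsilon+|e(0)|),\qquad \int_0^{T_1}|e|+\sup_{[0,T)}|e|^2\le C(|e(0)|^2+\epsilon). \tag{19}$$

**Step 2: the mean acceleration error.** Let $I\subset[T_1,T)$ with $|I|\le1$. By (16), (18), and $u=s+O(\epsilon)$,
$$\sum_i\int_Ie_i\psi_i(t,s_i)=O(\epsilon).$$
If $z_i\ne s_i$, then $s_i$ is the corresponding endpoint of $U$. Hence (15) and Lemma 1(c) give
$$\frac\nu2\sum_i\int_I|z_i-s_i|\le\sum_i\int_I(z_i-s_i)\psi_i(t,s_i)\le C\epsilon.$$
A second application of Lemma 1(c), with $\psi=1$, yields
$$\Big|\int_Ie\,dt\Big|\le C\epsilon. \tag{20}$$

**Step 3: the tracking error.** We have
$$\dot{\tilde q}=A(t)\tilde q+E(t)e+O(|\tilde q|^2).$$
Here $A$ is the linearization in Assumption 1. The only nonzero block of $E$ is $G(\xi_1(t))M$, so $E$ is bounded and Lipschitz. For some $\gamma>0$, the transition matrix of $A$ satisfies
$$\|\Phi(t,t')\|\le C\exp(-2\gamma(t-t')).$$
The product $\Phi(t,t')E(t')$ and its derivative in $t'$ satisfy a bound of the same form.

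In the variation-of-constants formula, use (19) on $[0,T_1]$. On subsequent intervals of length at most one, integrate by parts and use (20). This gives
$$|\tilde q(t)|\le C\exp(-2\gamma t)\big(|\tilde q(0)|+|e(0)|^2\big)+C\epsilon+C_3r_1\int_0^t\exp(-2\gamma(t-t'))|\tilde q(t')|\,dt',$$
where $C_3$ depends only on the target system. Choose $r_1\le\gamma/C_3$. Gronwall's inequality then gives (11) on $[0,T)$.

For small $\delta$ and $\epsilon$, (11) and (19) imply $|\tilde q|+|e|\le r_1/2$. Hence $T=\infty$. The bound on $e$ follows from (18) and (19), and the observer is bounded by Appendix A. ∎

## Appendix C: Proof of Theorem 3 (Oscillation Amplitudes)

Set $b=1/\prod_j\tau_j$ and $a=\sum_j1/\tau_j-\beta_2$. Dividing $b\lambda^2\prod_j(1+\tau_j\lambda)$ by $\lambda^2+\beta_2\lambda+\beta_1$ transforms (6) into
$$e^{(m)}+ae^{(m-1)}=b(u-u_{\rm eq}). \tag{21}$$
Here $u_{\rm eq}$ is a linear combination of $x,\dot x,e,\dots,e^{(m-2)}$ and $\sigma,\dots,\sigma^{(m)}$. In particular,
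$$|u_{\rm eq}|+|\dot u_{\rm eq}|\le C\big(|Z|+\|\sigma\|_{C^{m+1}}\big). \tag{22}$$
While $|Z|\le1$ and $\|\sigma\|_{C^{m+1}}\le1$, we have $|\dot Z|\le C$, and Appendix A applies with uniform constants.

### C.1 One Lag

The upper bound follows from Theorem 2. Eliminating the observer states shows that the characteristic polynomial of the unsaturated loop is proportional to
$$(\lambda^2+\beta_2\lambda+\beta_1)p(\epsilon\lambda)+\tau_1\epsilon\lambda^4\big[(\epsilon\lambda)^2+\alpha_1\epsilon\lambda+\alpha_2+\beta_2\epsilon(\epsilon\lambda+\alpha_1)\big].$$
Substituting $\lambda=\mu/\sqrt\epsilon$ and dividing by $\lambda^2$ gives
$$\alpha_3+\tau_1\alpha_2\mu^2+\sqrt\epsilon\,\big(\alpha_3\beta_2/\mu+\alpha_2\mu+\tau_1\alpha_1\mu^3\big)+O(\epsilon).$$
At $\epsilon=0$ there are two simple imaginary roots. The implicit function theorem gives two eigenvalues with
$$\operatorname{Re}\lambda=\frac{\tau_1\beta_2+\alpha_1\alpha_3/\alpha_2^2-1}{2\tau_1}+O(\sqrt\epsilon).$$
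This is positive for small $\epsilon$ under (8).

Suppose a bounded solution has $|u|<1$ for all large $t$. At some integer time it must lie in the center-stable subspace of the linear loop, which is a proper subspace. The closed-loop vector field is globally Lipschitz, so its backward flow maps null sets to null sets. Such solutions therefore start in a null set.

For every other initial state under consideration, $|u|=1$ at arbitrarily large times. By Theorem 2 and Lemma 1(a), eventually $|Z|\le C\sqrt\epsilon$ and $|\dot s|\le C/\sqrt\epsilon$. After each such time, $u$ keeps its sign and satisfies $|u|\ge1/2$ for a time $c\sqrt\epsilon$. By (21) and (22), $e$ changes by at least $cb\sqrt\epsilon/4$ during that time. This proves (i).

### C.2 Rescaling

For $m\ge2$, define the local time scale
$$\ell(t)=\max_{0\le j<m}|e^{(j)}(t)/b|^{1/(m-j)}.$$

**Lemma 2 (Rescaled Limit).** *Consider a sequence of solutions and times $t_0\ge0$ along which $\epsilon$, $\|\sigma\|_{C^{m+1}}$, and $Z(t_0)$ tend to zero. Suppose $|Z|\le1$ on $[0,t_0]$ and $\ell=\ell(t_0)\ge\epsilon^{1/(m+2)}$. Then a subsequence of*
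$$\bar e(\theta)=e(t_0+\ell\theta)/(b\ell^m)$$
*converges in $C^{m-1}$ on compact subsets of $[0,\infty)$. Wherever the limit is nonzero, it satisfies $\bar e^{(m)}=-\operatorname{sign}\bar e$.*

*Proof.* We have $|\bar e^{(j)}(0)|\le1$ for $j<m$. Since $\ell\to0$ and $\dot Z$ is bounded, $Z\to0$ on bounded $\theta$-intervals. There, (21) and (22) give $\bar e^{(m)}=u+o(1)$. The Arzelà–Ascoli theorem provides the subsequence.

Take a compact interval in $(0,\infty)$ on which the limit is positive. Since $t_\epsilon/\ell\to0$, inequality (9) applies on it and gives
$$\int\bar e\,(u+1)\,d\theta\le C\epsilon/\ell^{m+1}\to0.$$
Thus $u\to-1$ in $L^1$ on that interval. Negative intervals are treated in the same way. ∎

### C.3 Two Lags

For $m=2$, every limit in Lemma 2 is $C^1$ and has nonzero initial data. It is therefore a periodic chain of parabolic arcs with transversal zeros. Arguing by contradiction, we find that the rescaled solution is as close as we wish to such a chain, in $C^1$ on a fixed interval. This holds when $\ell\ge\epsilon^{1/4}$ and when $\epsilon$, $\|\sigma\|_{C^3}$, and $\sup_{[0,t_0]}|Z|$ are below a sufficiently small constant $r_0$.

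For small $\delta$ and $\epsilon$, the solution thus reaches a zero $t_1\ge t_\epsilon$ of $e$ with $\ell(t_1)\asymp\ell(0)\le C\sqrt\delta$. Denote successive zeros by $t_k$, and put
$$\ell_k=|\dot e(t_k)|/b,\qquad I_k=[t_k,t_{k+1}].$$
While $\ell_k\ge\epsilon^{1/4}$ and $|Z|\le r_0$ up to time $t_k$, the next zero exists, and
$$\begin{gathered}
\tfrac12\le\ell_{k+1}/\ell_k\le2,\qquad |I_k|\asymp\ell_k,\qquad \int_{I_k}\dot e^2\asymp\ell_k^3,\\
|\dot e|\le C\ell_k,\qquad |e(t)|\asymp\ell_k\operatorname{dist}(t,\partial I_k)\quad\text{on }I_k.
\end{gathered} \tag{23}$$

Multiply (21) by $\dot e$ and integrate over $I_k$:
$$\frac{b^2}2(\ell_{k+1}^2-\ell_k^2)=b\int_{I_k}\dot es-a\int_{I_k}\dot e^2+b\int_{I_k}e\dot u_{\rm eq}+O(\epsilon\ell_k^2).$$
By hypothesis, $a>0$. By (22) and (23), for small $r_0$ the last two terms are small compared with the damping term. Therefore
$$\frac{b^2}2(\ell_{k+1}^2-\ell_k^2)=b\int_{I_k}\dot es-D_k,\qquad D_k\asymp\ell_k^3. \tag{24}$$
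We bound the remaining integral from both sides. By symmetry, assume $e>0$ inside $I_k$.

*Upper bound.* Separate the points within distance $\Delta$ of the endpoints. Inequality (9), Lemma 1(a), and (23) give
$$\int_{I_k}(s+1)\le4\Delta+\frac{C\epsilon}{\ell_k\Delta}.$$
Take $\Delta=\sqrt{\epsilon/\ell_k}$. Since $\int_{I_k}\dot es=\int_{I_k}\dot e(s+1)$, we obtain
$$\ell_{k+1}^2-\ell_k^2\le C\sqrt{\epsilon\ell_k}-c\ell_k^3. \tag{25}$$

*Lower bound.* Lemma 1(b) gives $B(t_k)=O(\epsilon^2)$, and hence
$$\int_{I_k}\dot es=-\int_{I_k}e\dot s\ge c\epsilon\int_{I_k}\dot s^2-C\epsilon\ell_k. \tag{26}$$
Suppose (23) also holds on $I_{k+1}$. Now set $\Delta=\Lambda\sqrt{\epsilon/\ell_k}$ for a large constant $\Lambda$. Note that $\Delta/\ell_k\le\Lambda\epsilon^{1/8}\to0$.

If $s\ge-1/2$ throughout $[t_{k+1}-\Delta,t_{k+1}]$, then $\int e(s+1)\ge c\Lambda^2\epsilon$ on that interval. For large $\Lambda$, this contradicts (9). Thus $s<-1/2$ somewhere in the interval. Similarly, $s>1/2$ somewhere in $[t_{k+1},t_{k+1}+\Delta]$. The Cauchy–Schwarz inequality gives
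$$\int_{I_k\cup I_{k+1}}\dot s^2\ge\frac1{2\Delta}.$$
Apply (24) and (26) to both arcs, and use $\epsilon\le\ell_k^2$. The result is
$$\ell_{k+2}^2-\ell_k^2\ge c\sqrt{\epsilon\ell_k}-C\ell_k^3. \tag{27}$$

*Iteration.* By (25) and (27), there are constants $0<c_*<C_*$ such that
$$\ell_k\ge C_*\epsilon^{1/5}\ \Rightarrow\ \ell_{k+1}^2\le\ell_k^2-c\ell_k^3,\qquad \ell_k\le c_*\epsilon^{1/5}\ \Rightarrow\ \ell_{k+2}\ge\ell_k.$$
For small $\epsilon$, we have $\ell_1\ge2C_*\epsilon^{1/5}$. Induction, using the ratio bound in (23), gives $\ell_k\le\ell_1$ for every $k$. It also gives $\ell_k\ge c_*\epsilon^{1/5}/4$ for odd $k$, and hence $\ell_k\ge c_*\epsilon^{1/5}/8$ for every $k$.

These bounds preserve the hypotheses of (23). The lower bound exceeds $\epsilon^{1/4}$ for small $\epsilon$. The upper bound gives $|Z|\le C\sqrt\delta<r_0$, because $(x,\dot x)$ is the state of a stable linear system driven by $e$.

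Consequently $t_k\to\infty$, and eventually
$$c_*\epsilon^{1/5}/8\le\ell_k\le2C_*\epsilon^{1/5}.$$
Since $\max_{I_k}|e|\asymp\ell_k^2$, the bounds on $e$ follow. The same stable linear system gives the bound on $(x,\dot x)$. This proves (ii).

### C.4 Three or More Lags

Consider an ideal relay arc that starts at a zero with derivatives $g_1,\dots,g_{m-1}>0$:
$$P(\theta)=\sum_{i=1}^{m-1}g_i\frac{\theta^i}{i!}-\frac{\theta^m}{m!}.$$
The function $P(\theta)/\theta^m$ is strictly decreasing for $\theta>0$, and $P$ has a unique positive root $\theta_0$. The positive numbers $\pi_i=g_i\,m!\,\theta_0^{i-m}/i!$ sum to one. With $(i)_j$ denoting the falling factorial,
$$-P^{(j)}(\theta_0)=\frac{\theta_0^{m-j}}{m!}\Big[(m)_j-\sum_i\pi_i(i)_j\Big].$$
Since $0\le(i)_j\le(m-1)_j$, it follows that
$$\frac jm\,\frac{\theta_0^{m-j}}{(m-j)!}\le-P^{(j)}(\theta_0)\le\frac{\theta_0^{m-j}}{(m-j)!}\qquad(1\le j<m). \tag{28}$$
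Also, $\pi_{m-1}\le1$ gives $\theta_0\ge mg_{m-1}$. Therefore
$$-P^{(m-1)}(\theta_0)=\theta_0-g_{m-1}\ge2g_{m-1}. \tag{29}$$

Reverse the signs of the terminal derivatives and normalize them by the rescaling in Lemma 2. By (28), the resulting vectors lie in a fixed compact set of normalized vectors with positive entries. Let $\mathcal C$ be a compact neighborhood of that set among such vectors.

Lemma 2, the compactness of $\mathcal C$, and transversality at $\theta_0$ give a constant $r_0>0$ with the following property. Suppose that

- $e(t_0)=0$, and the normalized derivatives at $t_0$ lie in $\pm\mathcal C$;
- $\epsilon\le r_0$ and $\sup_{[0,t_0]}|Z|\le r_0$;
- $\ell(t_0)\ge\epsilon^{1/(m+2)}$.

Then $e$ has a next zero, where the normalized derivatives lie in $\mp\mathcal C$. By (29), $|e^{(m-1)}|$ is at least $3/2$ times larger there.

Choose an arbitrarily small initial state with $x=\dot x=e=0$ and normalized derivatives in $\mathcal C$. Take $\epsilon\le r_0$ so small that $|e^{(m-1)}(0)|/b\ge\epsilon^{1/(m+2)}$. Since $\ell\ge|e^{(m-1)}|/b$, the condition on $\ell$ persists from zero to zero. The geometric growth then forces $\sup_t|Z|>r_0$.

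Finally, the actuator is stable and $|u|\le1$, so $x^{(m+2)}=y^{(m)}$ is bounded independently of $\epsilon$. The Landau–Kolmogorov inequality on the half-line states that
$$\|x^{(j)}\|_\infty\le C\|x\|_\infty^{1-j/(m+2)}\|x^{(m+2)}\|_\infty^{j/(m+2)}\qquad(0<j<m+2).$$
Since $Z$ is a linear function of $x,\dots,x^{(m+1)}$, we conclude that $\|x\|_\infty\ge c$. This proves (iii). ∎

## References

[1] Boss, C. J., and Srivastava, V., 2021, "A High-Gain Observer Approach to Robust Trajectory Estimation and Tracking for a Multi-rotor UAV," arXiv:2103.13429.

[2] Freidovich, L. B., and Khalil, H. K., 2008, "Performance Recovery of Feedback-Linearization-Based Designs," *IEEE Transactions on Automatic Control*, 53(10).

[3] Back, J., and Shim, H., 2008, "Adding Robustness to Nominal Output-Feedback Controllers for Uncertain Nonlinear Systems: A Nonlinear Version of Disturbance Observer," *Automatica*, 44(10).

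[4] Dao, X.-Q., Le, N.-B., and Nguyen, L.-M., 2026, "Actuator-Aware Observer Inputs for Cascade ADRC of Quadrotors Under Rotor Lag, Measurement Delay and Sensor Noise," arXiv:2610.39126.

[5] Khalil, H. K., 2005, "A Note on the Robustness of High-Gain-Observer-Based Controllers to Unmodeled Actuator and Sensor Dynamics," *Automatica*, 41(10).

[6] Patelski, R., and Pazderski, D., "Tracking Control for a Cascade Perturbed Control System Using the Active Disturbance Rejection Paradigm," arXiv:2002.01360.

[7] Jo, N. H., Joo, Y., and Shim, H., 2014, "A Study of Disturbance Observers with Unknown Relative Degree of the Plant," *Automatica*, 50(6).

[8] Hsu, L., and Costa, R. R., 1994, "B-MRAC: Global Exponential Stability with a New Model Reference Adaptive Controller Based on Binary Control Theory," *Control Theory and Advanced Technology*, 10(4).

[9] Rodrigues, V. H. P., and Oliveira, T. R., 2026, "Disturbance Attenuation in Output-Feedback Binary Model Reference Adaptive Control of Arbitrary Relative Degree," arXiv:2612.00630.

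[10] Anosov, D. V., 1959, "Stability of the Equilibrium Positions in Relay Systems," *Automation and Remote Control*, 20(2).

[11] Barbashin, E. A., 1952, "On the Stability of the Solution of a Nonlinear Equation of Third Order," *Prikladnaya Matematika i Mekhanika*, 16.

[12] Zinkevich, M., 2003, "Online Convex Programming and Generalized Infinitesimal Gradient Ascent," *Proceedings of the International Conference on Machine Learning*.
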